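\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\alg}{ACPC-OTA-FL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Learning with Heterogeneous Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Yang, Qiu, Liu and Yener for over-the-air federated learning with joint adaptive computation and power control ({\alg}). We give a short proof based on one observation: the aggregated update is an average of mini-batch gradients, each using a single local step from every client. The quadratic that controls the descent is convex, so it suffices to analyze one such mini-batch. This recovers the bound with its original constants, for every learning rate, and sharpens its local update term by a factor of up to the number of clients. It also avoids a correlation that the original proof overlooks. We keep two conventions implicit in that proof, on the noise power and on the choice of step counts, and show that the bound is false without either of them.
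\end{abstract}

\section{Introduction} \label{sec:intro}

In federated learning (FL) \cite{mcmahan}, clients run stochastic gradient descent (SGD) on their own data, and a server periodically combines the results. In over-the-air FL (OTA-FL), the clients transmit simultaneously and the server receives a noisy sum of their signals. The {\alg} algorithm of Yang, Qiu, Liu and Yener \cite{yang} allows the number of local steps to differ between clients and between rounds. Their main result \cite[Theorem~2]{yang} bounds the expected squared gradient of a non-convex objective by four terms, due to initialization, sampling, local updates and channel noise.

However, the proof in \cite{yang} carries double sums over clients and local steps through separate estimates of an inner product, a variance and a drift. The variance estimate is delicate. Noise in an early local step changes the points at which later gradients are taken, so the accumulated noise is correlated with the accumulated true gradient. This raises the question: {\it can the same bound be proved without estimating the accumulated gradients at all?}

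In this paper, we show that it can. The contributions are the following:
\begin{itemize}
\item We reduce an entire round, by convexity, to {\bf one stochastic gradient per client}. What remains is the variance of $m$ independent vectors and a triangle inequality. The complete proof is in Section~\ref{proof:main}. It uses no auxiliary lemma, and it gives a bound at least as strong as that of \cite{yang}.
\item We make the scope of the theorem precise. The calculations of \cite{yang} treat $\sigma_c^2$ as the total channel noise power, and treat the step counts as known before a round's samples are drawn. We do the same, and give counterexamples to the bound under the alternative readings. These examples play no part in the proof.
\end{itemize}

\section{Related Work} \label{sec:related}

Summing a smoothness inequality over iterations is the standard way to analyze non-convex SGD \cite{ghadimi}, and reference~\cite{ajalloeian} has developed it for biased gradients. For local SGD, references~\cite{stich,yu} have bounded client drift through the second moment of the stochastic gradients. Our calculation for a single mini-batch is essentially the one-step calculation of \cite[Theorem~1]{yu}, where it is applied to the running average of the local models. Dividing each client's update by its step count is the normalized averaging of FedNova \cite{wang}, which is analyzed there under a bounded dissimilarity assumption.

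For OTA-FL, reference~\cite{mao} has extended the theorem of \cite{yang} to imperfect channel state information by the same sequence of estimates. The closest use of convexity that we know is in \cite[Appendix~B]{chen}. There, all clients take the same number $\tau$ of steps, and Jensen's inequality over the common step index bounds the second moment of the update. The inner product is estimated separately, and the result has larger constants and requires a learning rate of at most $1/(8L\tau)$.

Our contribution is to apply convexity to the whole descent quadratic, before making any estimate, and over all combinations of the clients' step indices. The inner product and the second moment are then handled together, and unequal step counts require no additional work.

\section{System Model} \label{sec:model}

We recall the learning model of \cite{yang} in Section~\ref{subsec:fl} and its transmission scheme in Section~\ref{subsec:channel}.

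\subsection{Federated Learning Model} \label{subsec:fl}

There are $m$ clients, with objectives $F_i:\mathbb{R}^d\to\mathbb{R}$ and weights $\alpha_i\ge0$ that sum to one. The global objective $F=\sum_{i=1}^m\alpha_iF_i$ has a minimizer $\x_*$, and the initial model $\x_0$ is fixed. In round $t=0,\dots,T-1$, client $i$ sets $\x^i_{t,0}=\x_t$ and takes $\tau^i_t\ge1$ steps:
\begin{equation} \label{eq:sgd}
\x^i_{t,k+1}=\x^i_{t,k}-\eta\nabla F_i(\x^i_{t,k},\xi^i_{t,k}),\quad 0\le k<\tau^i_t.
\end{equation}
Let $\mc{F}_t$ be the information available at the start of round $t$, and let $\E_t=\E[\,\cdot\mid\mc{F}_t]$. The model $\x_t$ and the counts $\tau^i_t$ are determined by $\mc{F}_t$. Thus the counts may depend on earlier rounds, device speeds and power budgets. The samples $\xi^i_{t,k}\sim\mc{X}_i$ are independent of one another and of $\mc{F}_t$.

\subsection{Communication Model} \label{subsec:channel}

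Given a scaling factor $\beta_t>0$, client $i$ transmits
\[
\delta^i_t=\frac{\beta_t\alpha_i}{\tau^i_t}\big(\x^i_{t,\tau^i_t}-\x_t\big).
\]
The server receives $\sum_i\delta^i_t+\w_t$, divides by $\beta_t$, and adds the result to $\x_t$. Hence {\alg} is the recursion
\begin{align}
\x_{t+1}&=\x_t-\eta\g_t+\w_t/\beta_t, \label{eq:update}\\
\g_t&\triangleq\sum_{i=1}^m\frac{\alpha_i}{\tau^i_t}\sum_{k=0}^{\tau^i_t-1}\nabla F_i(\x^i_{t,k},\xi^i_{t,k}). \label{eq:g}
\end{align}
We allow $\beta_t$ to depend on both $\mc{F}_t$ and the current samples. It can therefore be chosen after the local computation to meet the power constraints $\|\delta^i_t\|^2\le P^i_t$, which do not otherwise enter the analysis. Conditionally on $\mc{F}_t$ and the current samples, the noise $\w_t$ has mean zero and expected squared norm $\sigma_c^2$. For $\w_t\sim\mc{N}(\mathbf{0},s^2\mathbf{I}_d)$, this means $\sigma_c^2=ds^2$ (see Section~\ref{subsec:noise}).

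\section{Convergence Analysis} \label{sec:analysis}

We use the three assumptions of \cite{yang}. Each holds for all clients $i$ and all $\x,\y\in\mathbb{R}^d$, with $\xi\sim\mc{X}_i$.

\begin{assum}[Smoothness] \label{a:smooth}
For a constant $L>0$, $\|\nabla F_i(\x)-\nabla F_i(\y)\|\le L\|\x-\y\|$.
\end{assum}

\begin{assum}[Unbiasedness and Bounded Variance] \label{a:var}
$\E\nabla F_i(\x,\xi)=\nabla F_i(\x)$ and $\E\|\nabla F_i(\x,\xi)-\nabla F_i(\x)\|^2\le\sigma^2$.
\end{assum}

\begin{assum}[Bounded Second Moment] \label{a:moment}
$\E\|\nabla F_i(\x,\xi)\|^2\le G^2$.
\end{assum}

\begin{theorem}[Convergence Rate] \label{thm:main}
Let $\{\x_t\}$ follow the model of Section~\ref{sec:model}, and let Assumptions~\ref{a:smooth}--\ref{a:moment} hold. For every $\eta>0$ and $T\ge1$,
\begin{multline} \label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\x_t)\|^2\le\frac{2(F(\x_0)-F(\x_*))}{T\eta}\\
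+L\eta\sigma^2\sum_{i=1}^m\alpha_i^2+L^2\eta^2G^2\bar\tau^2+\frac{L\sigma_c^2}{\eta\beta^2},
\end{multline}
where
\[
\bar\tau^2=\frac1T\sum_{t=0}^{T-1}\E\Big(\sum_{i=1}^m\alpha_i\tau^i_t\Big)^2,\qquad
\frac1{\beta^2}=\frac1T\sum_{t=0}^{T-1}\E\frac1{\beta_t^2}.
\]
In particular, with $\tau_i^2=\frac1T\sum_{t=0}^{T-1}\E(\tau^i_t)^2$,
\begin{multline} \label{eq:orig}
\min_{0\le t<T}\E\|\nabla F(\x_t)\|^2\le\frac{2(F(\x_0)-F(\x_*))}{T\eta}+L\eta\sigma^2\sum_{i=1}^m\alpha_i^2\\
+mL^2\eta^2G^2\sum_{i=1}^m\alpha_i^2\tau_i^2+\frac{L\sigma_c^2}{\eta\beta^2}.
\end{multline}
\end{theorem}

\begin{proof}[Proof Sketch]
Smoothness bounds the expected change of $F$ in a round by a convex quadratic in $\g_t$. Choosing one local step at each client gives a mini-batch gradient, and $\g_t$ is the average over all choices. We may therefore fix one choice. The $m$ chosen samples are independent of the $m$ chosen iterates, which gives the $\sigma^2$ term. The iterate of client $i$ is fewer than $\tau^i_t$ steps from $\x_t$, which gives the $G^2$ term. Section~\ref{proof:main} contains the full argument.
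\end{proof}

Inequality~\eqref{eq:orig} is \cite[Theorem~2]{yang}, with expectations added to cover random $\tau^i_t$ and $\beta_t$. The local update term in \eqref{eq:main} is never larger than that in \eqref{eq:orig}. It is smaller by a factor approaching $m$ when one product $\alpha_i\tau^i_t$ dominates in each round. Substitution in \eqref{eq:orig} also recovers \cite[Corollary~1]{yang}:

\begin{corollary}[Linear Speedup] \label{cor:rate}
If $\alpha_i=1/m$, $\tau_i=\tau$, $\eta=\sqrt{m/T}$ and $\beta^2=m/\eta^2$, then $\min_{0\le t<T}\E\|\nabla F(\x_t)\|^2$ is at most
\[
\frac{2(F(\x_0)-F(\x_*))+L\sigma^2+L\sigma_c^2}{\sqrt{mT}}+\frac{mL^2G^2\tau^2}{T}.
\]
\end{corollary}

The rate is $\mc{O}(1/\sqrt{mT})$ for $\tau\le T^{1/4}/m^{3/4}$. As observed in \cite{yang}, inverting known nonzero fading gains leaves \eqref{eq:update} unchanged, so both statements cover that setting too.

\section{Impacts of Correlation, Noise Power and Step Selection} \label{sec:impacts}

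Section~\ref{subsec:corr} exhibits the difficulty that the convexity argument avoids. Sections~\ref{subsec:noise} and~\ref{subsec:steps} show that the two conventions in our model cannot be dropped. The calculations are in Section~\ref{proof:ex}.

\subsection{Impact of Correlation Between Local Steps} \label{subsec:corr}

Let $\bar\h_t$ be \eqref{eq:g} with each stochastic gradient replaced by $\nabla F_i(\x^i_{t,k})$. The step of the proof in \cite{yang} that invokes $\eta\le1/L$ amounts to
\begin{equation} \label{eq:cross}
L\eta\,\E_t\|\g_t\|^2\le\E_t\|\bar\h_t\|^2+L\eta\,\E_t\|\g_t-\bar\h_t\|^2.
\end{equation}
This would follow if $\bar\h_t$ and $\g_t-\bar\h_t$ were uncorrelated, but they need not be.

\begin{ex}[A Nonzero Cross Term] \label{ex:cross}
Let $m=d=1$ and $F_1(x,\xi)=\cos x+\xi x$, where $\xi$ is uniform on $\{-1,1\}$, so that $L=1$. With $x_t=0$ and two local steps, \eqref{eq:cross} fails for every $\eta\in(0,1]$.
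\end{ex}

The original route thus needs a further estimate. With one gradient per client, the corresponding cross term is exactly zero.

\subsection{Impact of the Noise Normalization} \label{subsec:noise}

Reference~\cite{yang} writes $\w_t\sim\mc{N}(\mathbf{0},\sigma_c^2\mathbf{I}_d)$, but computes with $\E\|\w_t\|^2=\sigma_c^2$. If $\sigma_c^2$ denotes the variance per coordinate, Theorem~\ref{thm:main} applies with $d\sigma_c^2$ in its last term, and the factor $d$ cannot be omitted. To see this, let $H$ be the Huber function, equal to $\|\x\|^2/2$ for $\|\x\|\le1$ and to $\|\x\|-1/2$ otherwise. Its gradient is the projection onto the unit ball, which is $1$-Lipschitz.

\begin{ex}[Variance per Coordinate] \label{ex:noise}
Let $m=1$ and $F=H$, with exact gradients and one local step. Take $\|\x_0\|=1$, $\eta=1/2$, $T=8$, $\beta_t=1$ and $\w_t\sim\mc{N}(\mathbf{0},\frac18\mathbf{I}_d)$. With $1/8$ in place of $\sigma_c^2$, the right side of \eqref{eq:orig} is $3/4$, while the left side tends to $1$ as $d\to\infty$.
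\end{ex}

\subsection{Impact of Sample-Dependent Step Counts} \label{subsec:steps}

Reference~\cite{yang} suggests finding feasible step counts by trial and error, while its proof holds them fixed when averaging over the samples. If the trials use the very samples that form the transmitted update, the selection can introduce a bias.

\begin{ex}[Choosing the Cheaper Signal] \label{ex:steps}
Let $m=d=1$, $\sigma_c=0$ and $F_1(x,\xi)=\xi H(x)$, where $\xi=4$ with probability $1/4$ and $\xi=-1$ otherwise. Take $x_0=5$, $\eta=1/n$, $\beta_t=n$ and $T=n^2$, for an integer $n\ge4$. In each round, the client runs two steps and then picks the count in $\{1,2\}$ that needs less transmit power. The power never exceeds $16$. The right side of \eqref{eq:orig} is $\mc{O}(1/n)$, while the left side is at least $1/24$.
\end{ex}

\section{Conclusion} \label{sec:conclusion}

In this paper, we proved the convergence bound for {\alg} by reducing each round to a mini-batch with one gradient per client. The reduction removes the estimates on accumulated gradients, and with them the correlation between local steps. The resulting bound holds for all learning rates and has a sharper local update term. We also showed that the two modeling conventions behind the original calculation cannot be dropped.

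\onecolumn

\section{Proof} \label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{proof:main}

\begin{proof}
Assumptions~\ref{a:var} and~\ref{a:moment} give $\|\nabla F\|\le G$ everywhere. Since $\bar\tau\ge1$, this already proves \eqref{eq:main} when $L\eta>1$. So let $L\eta\le1$. We may also assume that the right side of \eqref{eq:main} is finite, which makes all terms below integrable.

Fix a round $t$ and condition on $\mc{F}_t$. Put $\bv=\nabla F(\x_t)$ and
\[
Q(\bu)=\|\bv\|^2-2\langle\bv,\bu\rangle+L\eta\|\bu\|^2 .
\]
Then $Q$ is convex, and $Q(\bu)\le\|\bu-\bv\|^2$. By Assumption~\ref{a:smooth}, $F(\x_t+\bu)\le F(\x_t)+\langle\bv,\bu\rangle+\frac L2\|\bu\|^2$. Insert $\bu=-\eta\g_t+\w_t/\beta_t$ and take expectations. The terms linear in $\w_t$ vanish, and rearranging gives
\begin{equation} \label{eq:descent}
\|\bv\|^2\le\frac2\eta\big(F(\x_t)-\E_tF(\x_{t+1})\big)+\E_tQ(\g_t)+\frac{L}{\eta}\,\E_t\frac{\sigma_c^2}{\beta_t^2}.
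\end{equation}

For each $\bk=(k_1,\dots,k_m)$ with $0\le k_i<\tau^i_t$, define the mini-batch gradient
\[
\bb_{\bk}=\sum_{i=1}^m\alpha_i\nabla F_i(\x^i_{t,k_i},\xi^i_{t,k_i}).
\]
By \eqref{eq:g}, $\g_t$ is the average of $\bb_{\bk}$ over all such $\bk$. Convexity therefore gives $\E_tQ(\g_t)\le\max_{\bk}\E_tQ(\bb_{\bk})$.

Fix $\bk$ and write $\y_i=\x^i_{t,k_i}$. The points $\y_1,\dots,\y_m$ depend only on the samples $\xi^i_{t,j}$ with $j<k_i$, so the $m$ samples $\xi^i_{t,k_i}$ are independent of them and of one another. By Assumption~\ref{a:var}, conditionally on these points, $\bb_{\bk}$ has mean $\h=\sum_i\alpha_i\nabla F_i(\y_i)$ and variance at most $\sigma^2\sum_i\alpha_i^2$. Hence
\begin{equation} \label{eq:batch}
\E_tQ(\bb_{\bk})=\E_tQ(\h)+L\eta\,\E_t\|\bb_{\bk}-\h\|^2\le\E_t\|\h-\bv\|^2+L\eta\sigma^2\sum_{i=1}^m\alpha_i^2 .
\end{equation}
Each $\y_i-\x_t$ is a sum of $k_i$ steps of \eqref{eq:sgd}, and each step has root-mean-square norm at most $\eta G$ by Assumption~\ref{a:moment}. The triangle inequality for that norm and Assumption~\ref{a:smooth} give
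\begin{equation} \label{eq:drift}
\big(\E_t\|\h-\bv\|^2\big)^{1/2}\le L\sum_{i=1}^m\alpha_i\big(\E_t\|\y_i-\x_t\|^2\big)^{1/2}\le L\eta G\sum_{i=1}^m\alpha_i\tau^i_t .
\end{equation}

Thus $\E_tQ(\g_t)\le L\eta\sigma^2\sum_i\alpha_i^2+L^2\eta^2G^2(\sum_i\alpha_i\tau^i_t)^2$. Substitute this into \eqref{eq:descent}, take total expectations and average over $t$. The function values telescope and $F(\x_T)\ge F(\x_*)$, which proves \eqref{eq:main}. Inequality~\eqref{eq:orig} follows because a minimum is at most an average and $(\sum_i\alpha_i\tau^i_t)^2\le m\sum_i\alpha_i^2(\tau^i_t)^2$.
\end{proof}

\subsection{Proofs for the Examples} \label{proof:ex}

\begin{proof}[Proof of Example~\ref{ex:cross}]
Let $\xi_0,\xi_1$ be the two samples. The gradients are taken at $0$ and at $-\eta\xi_0$, so $\bar h_t=\frac12\xi_0\sin\eta$ and $g_t-\bar h_t=\frac12(\xi_0+\xi_1)$. The left side of \eqref{eq:cross} minus its right side is
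\[
(\eta-1)\,\E_t\bar h_t^2+2\eta\,\E_t\big[\bar h_t(g_t-\bar h_t)\big]=\frac{\sin\eta}{4}\big(2\eta-(1-\eta)\sin\eta\big)>0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:noise}]
Here $L=G=1$, $\sigma=0$ and $F(\x_0)-F(\x_*)=1/2$, so the four terms of \eqref{eq:orig} are $\frac14$, $0$, $\frac14$ and $\frac14$. A Gaussian variable with variance $1/8$ and any mean lies in $[-1,1]$ with probability at most $p=\Pr(|\mc{N}(0,1/8)|\le1)<1$. Given $\x_{t-1}$, the coordinates of $\x_t$ are independent variables of this kind. Thus $\Pr(\|\x_t\|<1)\le p^d$ for $t\ge1$, and the same holds trivially for $t=0$. Since $\|\nabla H(\x)\|=1$ whenever $\|\x\|\ge1$, we obtain $1-p^d\le\E\|\nabla F(\x_t)\|^2\le1$ for all $t$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:steps}]
We have $F=H/4$, and the assumptions hold with $L=1/4$ and $\sigma^2=G^2=19/4$. As the step counts are at most $2$, the right side of \eqref{eq:orig} is $\mc{O}(1/n)$. The transmitted signal is $-g_t$, and $|g_t|\le4$.

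Let $\gamma_t$ be whichever of $\xi_{t,0}$ and $(\xi_{t,0}+\xi_{t,1})/2$ has the smaller absolute value. These variables are i.i.d.\ and take the values $-1$, $3/2$, $4$ with probabilities $3/4$, $3/16$, $1/16$. So $\E\gamma_t=-7/32<0$ and $\E\gamma_t^2=139/64<3$. Whenever $x_t\ge2$, both local gradients are taken in $[1,\infty)$, where $H'=1$, and hence $x_{t+1}=x_t-\eta\gamma_t$.

Kolmogorov's inequality states that the partial sums $S_t$ of independent centered variables satisfy $\Pr(\max_{t\le T}|S_t|\ge a)\le\E S_T^2/a^2$. Apply it with $S_t=\eta\sum_{s<t}(\gamma_s-\E\gamma_s)$ and $a=3$. Since $T\eta^2=1$, with probability at least $2/3$ we have $5-\eta\sum_{s<t}\gamma_s\ge5-S_t\ge2$ for all $t\le T$. On this event, induction shows that $x_t=5-\eta\sum_{s<t}\gamma_s$, and so $F'(x_t)=1/4$, for all $t\le T$. Therefore $\E|F'(x_t)|^2\ge\frac23\cdot\frac1{16}=\frac1{24}$.
\end{proof}

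\end{document}
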